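\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Xf}{\mathfrak{X}}
\newcommand{\Yf}{\mathfrak{Y}}
\newcommand{\Ef}{\mathfrak{E}}
\newcommand{\Zf}{\mathfrak{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Nb}{\mathbb{N}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\D}{\textup{d}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{The Theorems of Asplund, Mazur, and Alexandrov for Convex Operators with Application to Risk-Averse Optimization}
\author{Claude}
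\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact scope of the three classical differentiability theorems of convex analysis for continuous convex operators with values in a Banach lattice. The main result reduces the Fr\'echet problem to linear theory. All convex operators from an infinite-dimensional space $\Xf$ to a lattice $\Ef$ are generically Fr\'echet differentiable if and only if $\Xf$ is an Asplund space, $\Ef$ has order continuous norm, and all linear operators from $\Xf$ to $\Ef$ are semicompact. Otherwise, some convex operator is Fr\'echet differentiable nowhere. For $\Ef=\Lc_p$, the last condition says that all linear operators from $\Xf$ to $\ell_p$ are compact; on a Hilbert space it reads $p<2$. Under this condition, an operator is Fr\'echet, Bouligand, or Newton differentiable at a point exactly when its expected value is. We also prove that a positive copy of $C[0,1]$ is the only obstruction to Mazur's theorem, and that Alexandrov's theorem holds only in the lattices $\ell_1(\Gamma)$. The results are applied to decisions with partial information and to stochastic dominance constraints.
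\end{abstract}

\section*{Introduction}

Models of risk-averse optimization have the form
\[
\min_{x\in\mathcal{Y}}\ \varrho\big(F(x)\big)\quad\text{subject to}\quad \rho_t\big(G(x)\big)\le 0,\quad t\in J,
\]
where $\mathcal{Y}$ is a subset of a Banach space $\Xf$, the operators $F$ and $G$ take values in $\Lc_p=\Lc_p(\Omega,\Fc,P)$, and $\varrho$ and $\rho_t$ are convex monotonic functionals. Dentcheva and Ruszczy\'nski \cite{DR} derive optimality conditions for such models from a subdifferential calculus for operators that are convex in the almost sure order. A subgradient is a linear operator that bounds the increments of $F$ from below. We ask when it also approximates them in norm. If $F$ is Fr\'echet differentiable at $x$, then
\[
\varrho\big(F(x+h)\big)=\varrho\big(F(x)+F'(x)h\big)+o(\|h\|)
\]
for every risk functional $\varrho$, smooth or not, and thus one linear model of the system serves all risk preferences.

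For real-valued continuous convex functions, three theorems settle such questions. These functions are generically G\^ateaux differentiable on separable spaces (Mazur \cite{Mazur}), generically Fr\'echet differentiable on the spaces now named after Asplund \cite{Asplund}, and twice differentiable almost everywhere on $\Rb^n$ (Alexandrov, see \cite{EG}). Each theorem may fail for operators. The mapping $x\mapsto|x|$ of $\ell_2$ into itself is nowhere Fr\'echet differentiable. The mapping $t\mapsto|t-\cdot\,|$, $0<t<1$, has no first derivative in $C[0,1]$ and no second derivative in $\Lc_1[0,1]$.

Positive results have been obtained under various additional assumptions. Borwein \cite{B82} proved generic Fr\'echet differentiability when the ordering cone has a bounded base, as in $\Lc_1$. Kirov \cite{K83,K85} treated lattice-valued operators under compactness assumptions. Borwein \cite{B86} settled the case of \emph{order bounded} operators into countably order complete lattices. Vesel\'y and Zaj\'{\i}\v{c}ek \cite{VZ} proved Fr\'echet differentiability outside a very small set when the range $\Ef$ is countably Daniell and the space of all linear operators from $\Xf$ to $\Ef$ is separable. These theorems do not decide even the case $\Xf=\ell_2$, $\Ef=\Lc_{3/2}[0,1]$. There, the cone has no bounded base and the space of linear operators is not separable. Moreover, if $r_n$ are the Rademacher functions, the operator $x\mapsto\sum_n x_nr_n$ is not compact, and its modulus is not order bounded on any ball.

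We give a necessary and sufficient condition for each of the three theorems, with no restriction on the Banach lattice. The main result is Theorem~\ref{t:asplund}. It shows that, apart from the Asplund property of $\Xf$, the only obstruction to generic Fr\'echet differentiability in infinite dimensions is the modulus $x\mapsto|Tx|$ of a linear operator. In the example above the answer is positive, and it becomes negative exactly at $p=2$. More is true for $p<2$: the operator $F$ and the single function $\Eb[F(\cdot)]$ have the same points of Fr\'echet differentiability.

The proof starts from the observation in \cite[Lem.~1.1]{DR} that subgradients at one point may be combined with random coefficients. We show that subgradients at \emph{different} points can be pasted into one bounded operator, provided that the points converge fast enough. Pasting along disjoint sets is a classical device for sublinear operators, as in the theory of Nikishin \cite{Nikishin}. The passage from an order bound to a scalar function is the idea behind \cite{B86}.

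Sections~\ref{s:prelim}--\ref{s:Lp} treat Fr\'echet differentiability, and Section~\ref{s:partial} addresses local operators with partial information. Section~\ref{s:mazur} is devoted to the theorems of Mazur and Alexandrov, and Section~\ref{s:dominance} to stochastic dominance.

Throughout, Banach spaces are real and nonzero, $\Bb$ is the closed unit ball of $\Xf$, and $U\subseteq\Xf$ is an arbitrary nonempty open convex set. \emph{Linear operators and convex operators are always assumed to be continuous.} A property holds \emph{generically} if it holds on a dense $G_\delta$ subset of $U$. We assume that $1\le p<\infty$ and that $\Lc_p$ is infinite-dimensional.

\section{Second Differences and Semicompact Operators}
\label{s:prelim}

By an \emph{ordered Banach space} we mean a Banach space $\Ef$ ordered by a closed convex cone, in which $0\le y\le z$ implies $\|y\|\le\|z\|$. This covers all Banach lattices and, after renorming, all closed normal cones. Let $\Zc$ be the weak$^*$ compact set of positive functionals of norm at most one. Then $y\ge0$ if and only if $\langle\zeta,y\rangle\ge0$ for all $\zeta\in\Zc$. By Krein's decomposition theorem \cite[Ch.~V]{Schaefer}, a constant $c$ exists such that
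\begin{equation}
\label{krein}
\|y\|\le c\max_{\zeta\in\Zc}|\langle\zeta,y\rangle|,\quad y\in\Ef.
\end{equation}

\begin{definition}
An operator $F:U\to\Ef$ is \emph{convex} if the function $F_\zeta\eqdef\langle\zeta,F(\cdot)\rangle$ is convex for every positive $\zeta\in\Ef^*$. Its \emph{second difference} is
\[
\Delta F(x;h)\eqdef F(x+h)+F(x-h)-2F(x).
\]
\end{definition}

The functions $F_\zeta$, $\zeta\in\Zc$, are locally uniformly bounded, and hence locally uniformly Lipschitz. By \eqref{krein}, $F$ is locally Lipschitz. The mapping $\Delta F(x;\cdot)$ is nonnegative, convex, and even, and it vanishes at $0$. Thus $\Delta F(x;th)/t$ is nondecreasing in $t>0$, and we can define
\[
d(x;h)\eqdef\lim_{t\downarrow0}\frac{\|\Delta F(x;th)\|}{t},\qquad
d(x)\eqdef\lim_{t\downarrow0}\,\sup_{h\in\Bb}\frac{\|\Delta F(x;th)\|}{t}.
\]
The following criterion is standard.

\begin{lemma}
\label{l:criterion}
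The functions $d(\cdot)$ and $d(\cdot\,;h)$ are upper semicontinuous, and $d(x;\cdot)$ is a continuous seminorm. The operator $F$ is G\^ateaux differentiable at $x$ if and only if $d(x;\cdot)=0$, and then
\begin{equation}
\label{sandwich}
0\le F(x+h)-F(x)-F'(x)h\le\Delta F(x;h)\quad\text{whenever } x\pm h\in U.
\end{equation}
It is Fr\'echet differentiable at $x$ if and only if $d(x)=0$.
\end{lemma}
\begin{proof}
Locally, $d(\cdot)$ and $d(\cdot\,;h)$ are infima over small $t$ of Lipschitz functions. The function $d(x;\cdot)$ is convex, even, positively homogeneous, and bounded on $\Bb$.

Both criteria are clearly necessary. The quotients $Q_t=[F(x+th)-F(x)]/t$ satisfy
\[
0\le Q_t-Q_s\le\Delta F(x;th)/t,\quad 0<s\le t.
\]
If $d(x;\cdot)=0$, they converge in norm to some $Sh$. For every $\zeta\in\Zc$ the function $h\mapsto\langle\zeta,Sh\rangle$ is sublinear and odd. Hence $S$ is linear, and it is bounded because $F$ is locally Lipschitz. Setting $t=1$ and letting $s\downarrow0$ we obtain \eqref{sandwich}, which also yields the last assertion.
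\end{proof}

In the rest of this section, $\Ef$ is a Banach lattice; our reference is \cite{AB}. Its norm is \emph{order continuous} if and only if every order bounded disjoint sequence converges to zero in norm. In that case $\Ef$ is order complete, monotonic order bounded sequences converge, and every band is the range of a band projection. In $\Lc_p$, band projections are multiplications by indicators of events.

For $u\ge0$ and $\eps>0$ we set
\[
W(u,\eps)\eqdef\big\{z\in\Ef:\ \|(|z|-u)_+\|\le\eps\big\}.
\]
This set is closed, convex, and solid; the last property means that with $z$ it contains every $y$ such that $|y|\le|z|$.

\begin{definition}
A linear operator $T:\Xf\to\Ef$ is \emph{semicompact} if for every $\eps>0$ an element $u\ge0$ exists such that $T(\Bb)\subseteq W(u,\eps)$.
\end{definition}

In $\Lc_p$ the element $u$ may be taken constant, and semicompactness means that the variables $|Th|^p$, $h\in\Bb$, are uniformly integrable. We need two known facts from \cite[\S4.1--4.2]{AB}, in the following form.

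\begin{lemma}
\label{l:functional}
Suppose $\Ef$ has order continuous norm, $u\ge0$, and $\eps>0$. Then a positive $\zeta\in\Ef^*$ exists such that
\[
\|z\|\le2\eps+\langle\zeta,z\rangle\quad\text{for all } z\in W(u,\eps),\ z\ge0.
\]
If $\Ef=\Lc_p$, then $\zeta$ may be chosen as a multiple of the expectation.
\end{lemma}
\begin{proof}
Since $z=z\wedge u+(z-u)_+$, it suffices to bound $\|z\wedge u\|$ by $\eps+\langle\zeta,z\rangle$. A theorem of Dodds and Fremlin \cite[Thm.~4.18]{AB} provides $\zeta\ge0$ such that $\langle(\eta-\zeta)_+,u\rangle\le\eps$ for all $\eta\in\Zc$. Then $\langle\eta,z\wedge u\rangle\le\langle\zeta,z\rangle+\eps$, and we maximize over $\eta$.

In $\Lc_p$, choose a constant $k$ with $\|(u-k)_+\|\le\eps/2$. Then
\[
\|z\wedge u\|\le\eps/2+\big(k^{p-1}\Eb[z]\big)^{1/p}\le\eps+M\,\Eb[z],
\]
where $M$ depends only on $k$, $p$, and $\eps$.
\end{proof}

\begin{lemma}
\label{l:disjoint}
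Suppose $z_n\ge0$ is a norm bounded sequence and
\begin{equation}
\label{escape}
\Big\|\Big(z_n-4^n\sum_{k<n}z_k\Big)_+\Big\|>\eps,\quad n=1,2,\dots
\end{equation}
Then disjoint elements $0\le v_n\le z_n$ exist with $\liminf_n\|v_n\|\ge\eps$.
\end{lemma}
\begin{proof}
Let $z=\sum_k2^{-k}z_k$ and $v_n=\big(z_n-4^n\sum_{k<n}z_k-2^{-n}z\big)_+$. Then $\|v_n\|\ge\eps-2^{-n}\|z\|$. For $m<n$ we have $v_m\le(z_m-4^{-n}z_n)_+$ and $v_n\le4^n(4^{-n}z_n-z_m)_+$, and thus $v_m\wedge v_n=0$.
\end{proof}

Disjoint events $A_n$ of positive probability define a lattice isometry
\begin{equation}
\label{J}
J:\ell_p\to\Lc_p,\qquad Ja\eqdef\sum_na_ne_n,\qquad e_n\eqdef P(A_n)^{-1/p}\1_{A_n}.
\end{equation}

\begin{lemma}
\label{l:Lp}
\textup{(a)} A linear operator $T:\Xf\to\Lc_p$ is semicompact if and only if $\|\1_{A_n}T\|\to0$ for every sequence of disjoint events $A_n$.

\textup{(b)} If $K:\Xf\to\ell_p$ is linear and not compact, then $JK$ is not semicompact. If all linear operators $\Xf\to\ell_p$ are compact, then all linear operators $\Xf\to\Lc_p$ are semicompact.
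\end{lemma}
\begin{proof}
If $T(\Bb)\subseteq W(u,\eps)$, then $\|\1_AT\|\le\eps+\|\1_Au\|$. A semicompact $T$ therefore satisfies $\|\1_AT\|\to0$ as $P(A)\to0$. This proves the necessity in (a). Applied to $T=JK$ and $A=\bigcup_{n>N}A_n$, it shows that $K$ is a norm limit of operators of finite rank whenever $JK$ is semicompact.

If $T$ is not semicompact, then for some $\eps>0$ we can recursively choose $h_n\in\Bb$ so that $z_n=|Th_n|$ satisfy \eqref{escape}. By Lemma~\ref{l:disjoint}, the events $A_n=\{v_n>0\}$ are disjoint up to null sets, and $\liminf_n\|\1_{A_n}Th_n\|\ge\eps$. This completes (a). Choose $\eta_n$ in the unit ball of $\Lc_p^*$, supported on $A_n$, with $\Eb[\eta_nTh_n]=\|\1_{A_n}Th_n\|$. By H\"older's inequality, $Kh=(\Eb[\eta_nTh])_n$ defines a linear operator into $\ell_p$. It is not compact, because the $n$th coordinate of $Kh_n$ does not tend to zero.
\end{proof}

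\section{The Theorem of Asplund in Banach Lattices}
\label{s:asplund}

Suppose $\Ef$ has order continuous norm and $F:U\to\Ef$ is convex. The directional derivative $F'(x;h)$ then exists as a norm limit. A linear operator $S$ is a \emph{subgradient}, written $S\in\partial F(x)$, if $S(y-x)\le F(y)-F(x)$ for all $y\in U$. The Hahn--Banach--Kantorovich theorem, applied to $F'(x;\cdot)$, shows that $\partial F(x)\ne\emptyset$; see \cite{Valadier}. If $F$ is $L$-Lipschitz near $x$, then $\|S\|\le2L$.

The next theorem is the key step. It converts a lack of uniform integrability of the subgradients near a point into a property of one linear operator.

\begin{theorem}
\label{t:pasting}
Suppose $\Ef$ has order continuous norm, $F:U\to\Ef$ is convex, and $x\in U$. Then at least one of the following statements is true.
\begin{itemize}
\item[\textup{(A)}] For every $\eps>0$, an element $u\ge0$ and an open ball $V\subseteq U$ centered at $x$ exist, such that $S(\Bb)\subseteq W(u,\eps)$ for all $y\in V$ and all $S\in\partial F(y)$.
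\item[\textup{(B)}] Points $x_n\to x$, subgradients $S_n\in\partial F(x_n)$, and mutually disjoint band projections $\Pi_n$ exist, such that
\begin{equation}
\label{pasted}
Th\eqdef\sum_{n=1}^\infty\Pi_nS_nh,\quad h\in\Xf,
\end{equation}
is a bounded linear operator which is not semicompact.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $r>0$ and $L$ such that $F$ is $L$-Lipschitz on $x+2r\Bb\subseteq U$. Suppose (A) fails for some $\eps$. We can then recursively select $x_n$, $S_n\in\partial F(x_n)$, and $h_n\in\Bb$, such that $\|x_n-x\|\le2^{-n}r$ and the elements $z_n=|S_nh_n|$ satisfy \eqref{escape}. Since $\|z_n\|\le2L$, Lemma~\ref{l:disjoint} provides disjoint elements $v_n$. Let $\Pi_n$ be the projection on the band generated by $v_n$.

We first verify that \eqref{pasted} defines a bounded operator. The linearization errors
\[
b_n\eqdef F(x)-F(x_n)-S_n(x-x_n)
\]
are nonnegative, and $\|b_n\|\le3Lr2^{-n}$. Hence $b=\sum_nb_n$ exists. For $h\in\Bb$, the subgradient inequality at $x_n$ gives
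\[
rS_nh\le F(x+rh)-F(x)+b_n.
\]
Using it for $h$ and for $-h$, we obtain a bound that does not depend on $n$:
\[
|S_nh|\le w(h)\eqdef\frac1r\Big(|F(x+rh)-F(x)|+|F(x-rh)-F(x)|+b\Big).
\]
As the projections are disjoint, the increasing sums $\sum_{n\le N}\Pi_n|S_nh|$ do not exceed $w(h)$. They converge by order continuity. Consequently, the series \eqref{pasted} converges, and $\|Th\|\le\|w(h)\|\le5L$.

Suppose $T(\Bb)\subseteq W(u,\eps/2)$ for some $u\ge0$. Since $\Pi_nT=\Pi_nS_n$, we have
\[
v_n=\Pi_nv_n\le\Pi_nz_n=\Pi_n|Th_n|\le\Pi_nu+\big(|Th_n|-u\big)_+.
\]
The sequence $\Pi_nu$ is disjoint and order bounded, and so it tends to zero. Thus $\limsup_n\|v_n\|\le\eps/2$, contrary to Lemma~\ref{l:disjoint}. Therefore (B) is true.
\end{proof}

Property (A) allows us to estimate the error of a linearization by a scalar quantity. At a point $y\in U$ we consider three nonnegative \emph{remainders}:
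\begin{gather*}
\Delta F(y;h),\qquad F(y+h)-F(y)-F'(y;h),\\
F(y)-F(y+h)+Sh,\quad\text{where } S\in\partial F(y+h).
\end{gather*}
The first one is $o(\|h\|)$ exactly when $F$ is Fr\'echet differentiable at $y$. If the second one is $o(\|h\|)$, then $F$ is called \emph{Bouligand differentiable} at $y$. If the third one is $o(\|h\|)$ uniformly in $S$, then $F$ is called \emph{Newton differentiable} at $y$. The last two notions also apply at kinks. Newton differentiability of convex operators was established in \cite{CW} under compact embedding assumptions.

Recall that $\Xf$ is an \emph{Asplund space} if all continuous convex functions on its open convex subsets are generically Fr\'echet differentiable. Equivalently, all its separable subspaces have separable duals. Every other Banach space has an equivalent norm that is nowhere Fr\'echet differentiable; see \cite[Ch.~2]{Phelps}.

\begin{theorem}
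\label{t:transfer}
Suppose $\Ef$ has order continuous norm and $F:U\to\Ef$ is convex.

\textup{(a)} If \textup{(A)} holds at $x$ and all functions $F_\zeta$, $\zeta\ge0$, are Fr\'echet (Bouligand, Newton) differentiable at $x$, then so is $F$. For $\Ef=\Lc_p$, it suffices to assume this for the function $\Eb[F(\cdot)]$.

\textup{(b)} If \textup{(A)} holds at all points of $U$ and $\Xf$ is an Asplund space, then $F$ is generically Fr\'echet differentiable.
\end{theorem}
\begin{proof}
Fix $x$ and $\eps>0$. Take $V$ and $W=W(u,\eps)$ from (A), and $\zeta$ from Lemma~\ref{l:functional}. If $y,y+h\in V$, $S_0\in\partial F(y)$, and $S_1\in\partial F(y+h)$, then
\begin{equation}
\label{between}
S_0h\le F(y+h)-F(y)\le S_1h.
\end{equation}
The modulus of the increment is thus at most $|S_0h|+|S_1h|$. Since $W$ is convex and solid,
\begin{equation}
\label{increment}
F(y+h)-F(y)\in2\|h\|W.
\end{equation}
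As $W$ is closed, $F'(y;h)\in2\|h\|W$ as well. Hence, if $y\pm h\in V$, each of the three remainders $R$ is a nonnegative element of $4\|h\|W$. By Lemma~\ref{l:functional},
\begin{equation}
\label{transfer}
\|R\|\le8\eps\|h\|+\langle\zeta,R\rangle.
\end{equation}
The last term is the corresponding remainder of $F_\zeta$; for the third remainder, note that $S^*\zeta\in\partial F_\zeta(y+h)$. Taking $y=x$ and arbitrarily small $\eps$, we obtain (a).

In case (b), the points $y$ of Fr\'echet differentiability of $F_\zeta$ are dense in $V$, and $d(y)\le8\eps$ at each of them, by \eqref{transfer}. Since $x$ was arbitrary, the open set $\{d<9\eps\}$ is dense in $U$. The assertion follows from Baire's theorem and Lemma~\ref{l:criterion}.
\end{proof}

We can now prove the main result. Finite-dimensional spaces $\Xf$ are covered by Theorem~\ref{t:mazur} below.

\begin{theorem}
\label{t:asplund}
Suppose $\Xf$ is an infinite-dimensional Banach space and $\Ef$ is a Banach lattice. Then the following statements are equivalent.
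\begin{itemize}
\item[\textup{(i)}] Every convex operator $F:U\to\Ef$ is generically Fr\'echet differentiable.
\item[\textup{(ii)}] Every positively homogeneous convex operator $F:\Xf\to\Ef$ is Fr\'echet differentiable at some point.
\item[\textup{(iii)}] $\Xf$ is an Asplund space, $\Ef$ has order continuous norm, and every linear operator from $\Xf$ to $\Ef$ is semicompact.
\end{itemize}
\end{theorem}
\begin{proof}
Condition (iii) excludes alternative (B) of Theorem~\ref{t:pasting}. It therefore implies (i), by Theorem~\ref{t:transfer}(b). Clearly, (i) implies (ii). To derive (iii) from (ii), we construct a nowhere differentiable operator whenever one of the three requirements fails.

If $\Xf$ is not an Asplund space, we multiply a nowhere Fr\'echet differentiable equivalent norm by a nonzero positive element of $\Ef$.

Suppose $T:\Xf\to\Ef$ is linear and not semicompact, and let $F(x)=|Tx|$. The identity $|a+b|+|a-b|=2(|a|\vee|b|)$ gives
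\[
\frac1t\Delta F(x;th)=2\Big(|Th|-\frac{|Tx|}{t}\Big)_+.
\]
If $d(x)=0$ at some point, then $T$ is semicompact, with $u=|Tx|/t$ and $t$ small. Thus $d(x)>0$ for all $x$.

Finally, suppose the norm of $\Ef$ is not order continuous. Then disjoint elements $0\le v_n\le u$ exist with $\|v_n\|\ge1$. By the Josefson--Nissenzweig theorem \cite[Ch.~XII]{Diestel}, $\Xf^*$ contains a weak$^*$ null sequence of unit vectors $x_n^*$. The series $Tx=\sum_n\langle x_n^*,x\rangle v_n$ converges, because the modulus of any sum of its terms with $n\ge N$ is at most $\sup_{n\ge N}|\langle x_n^*,x\rangle|\,u$. For $F(x)=|Tx|$ and every $n$ we have
\[
\frac1t\Delta F(x;th)\ge2\Big(|\langle x_n^*,h\rangle|-\frac{|\langle x_n^*,x\rangle|}{t}\Big)_+v_n.
\]
Taking the supremum of the norms over $h\in\Bb$ and letting $n\to\infty$, we obtain $d(x)\ge2$ for all $x$.
\end{proof}

\section{Operators Valued in Spaces of Integrable Functions}
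\label{s:Lp}

For $\Ef=\Lc_p$ the criterion becomes a classical property of the decision space. The case $p=1$ is immediate, because the norm of a nonnegative remainder is its expectation.

\begin{theorem}
\label{t:Lp}
Suppose $1<p<\infty$ and $\Xf$ is a Banach space. Then the following statements are equivalent.
\begin{itemize}
\item[\textup{(i)}] Every linear operator from $\Xf$ to $\ell_p$ is compact.
\item[\textup{(ii)}] Every convex operator $F:U\to\Lc_p$ has the same points of Fr\'echet differentiability as the function $\Eb[F(\cdot)]$.
\end{itemize}
Under \textup{(i)}, the points of Bouligand and of Newton differentiability coincide as well. If $\Xf$ is an Asplund space satisfying \textup{(i)}, then all convex operators $U\to\Lc_p$ are generically Fr\'echet differentiable. In every other case, some convex operator $\Xf\to\Lc_p$ is nowhere Fr\'echet differentiable.
\end{theorem}
\begin{proof}
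Under (i), Lemma~\ref{l:Lp} and Theorems~\ref{t:pasting} and~\ref{t:transfer} show that each of the three properties passes from $\Eb[F(\cdot)]$ to $F$. The converse follows by taking expectations. For the Newton property we use here that every subgradient of $\Eb[F(\cdot)]$ at $y$ has the form $h\mapsto\Eb[Sh]$ with $S\in\partial F(y)$. This is the chain rule \cite[Thm.~1.2]{DR}, applied to $F'(y;\cdot)$.

Suppose $K:\Xf\to\ell_p$ is not compact. With the notation \eqref{J}, set
\[
T=JK,\qquad u=\sum_n2^{-n}e_n,\qquad F(x)=\big(|Tx|-u\big)_+.
\]
Then $\Delta F(0;th)/t=2(|Th|-u/t)_+$, and $d(0)>0$ because $T$ is not semicompact. On the other hand, if $\|K\|\|h\|\le2^{-N}$, then $F(h)$ vanishes outside $C_N=\bigcup_{n>N}A_n$. Hence $0\le\Eb[F(h)]\le P(C_N)^{1-1/p}\|K\|\|h\|$. The function $\Eb[F(\cdot)]$ is thus Fr\'echet differentiable at $0$, and (ii) fails.

The last two assertions follow from (ii), Theorem~\ref{t:asplund}, and Lemma~\ref{l:Lp}.
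\end{proof}

For the classical spaces, the range of validity of (i) is known from the theorem of Pitt and its extension by Rosenthal \cite[Appendix]{R69}. With $1<s<\infty$, it is the following:
\[
\begin{array}{c|ccccc}
\Xf&\ell_2&\ell_s&c_0&\Lc_s[0,1]&\Lc_\infty[0,1]\\ \hline
\text{(i) holds iff}&p<2&p<s&p<\infty&p<\min(s,2)&p<2
\end{array}
\]
All these spaces except the last are Asplund spaces.

When (i) fails, we can still characterize the individual operators that are generically differentiable. We call a set $\mathcal{S}$ of linear operators $\Xf\to\Lc_p$ \emph{separable modulo semicompact operators} if a countable set $\mathcal{T}$ of linear operators exists with the following property: for all $S\in\mathcal{S}$ and $\eps>0$ we can find $T\in\mathcal{T}$ and $k\in\Nb$ such that $(S-T)(\Bb)\subseteq W(k,\eps)$.

\begin{theorem}
\label{t:single}
Suppose $\Xf$ is an Asplund space and $F:U\to\Lc_p$ is convex. If subgradients $S_x\in\partial F(x)$ can be selected on a dense $G_\delta$ set $D\subseteq U$ so that $\{S_x:x\in D\}$ is separable modulo semicompact operators, then $F$ is generically Fr\'echet differentiable. For separable $\Xf$, this condition is also necessary.
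\end{theorem}
\begin{proof}
Fix $\eps>0$ and a nonempty open set $V_0\subseteq U$. The countably many sets
\[
D_{T,k}=\big\{x\in D:(S_x-T)(\Bb)\subseteq W(k,\eps)\big\}
\]
cover $D$. By Baire's theorem, one of them is dense in an open ball $V\subseteq V_0$. Inequality \eqref{between} shows that the operator $F-T$ satisfies \eqref{increment}, with $W=W(k,\eps)$, for all pairs of points of $D_{T,k}$. By continuity, it does so for all pairs of points of $V$. As $\Delta(F-T)=\Delta F$, estimate \eqref{transfer} holds for the second differences of $F$ in $V$. Thus $d\le8\eps$ somewhere in $V$. Hence $\{d<9\eps\}$ is open and dense, which proves the sufficiency.

For the necessity, let $D$ be the set of points of Fr\'echet differentiability. Fix $x\in D$ and put $R(v)=F(x+v)-F(x)-F'(x)v\ge0$. For $y\in D$ close to $x$, $t=\|y-x\|>0$, and $h\in\Bb$, the subgradient inequality at $y$ gives
\[
\pm\big(F'(y)-F'(x)\big)h\le R(y-x\pm th)/t.
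\]
The right-hand side tends to zero as $y\to x$, uniformly in $h$. Thus $F'$ is norm continuous on $D$, and its range is norm separable when $\Xf$ is separable.
\end{proof}

In particular, $F$ is generically Fr\'echet differentiable on an Asplund space if at every point it has a subgradient $h\mapsto\langle s(\cdot),h\rangle$ with $\|s(\cdot)\|\in\Lc_p$. No common integrable bound for these functions $s$ is needed.

\section{The Case of Partial Information}
\label{s:partial}

Following \cite{DR}, let $\Xf=\Lc_{p'}(\Omega,\Gc,P;\Yf)$, where the $\sigma$-algebra $\Gc\subseteq\Fc$ describes what the decision maker knows. We assume that $1<p\le p'<\infty$ and that $\Yf^*$ is separable. Then $\Xf$ is an Asplund space. Indeed, each of its separable subspaces lies in a space of the same form with a countably generated $\sigma$-algebra, and such a space has a separable dual.

An operator $F$ on $\Xf$ is \emph{local} if $F(x)=F(y)$ on $A$ whenever $A\in\Gc$ and $x=y$ on $A$. We do not assume that $F$ is given by an integrand. For a linear operator, locality means that $T(\1_Ah)=\1_ATh$ for all $A\in\Gc$. The following representation is well known; compare \cite[Thm.~2.1]{DR}.

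\begin{lemma}
\label{l:multiplication}
Suppose $p<p'$, $1/r=1/p-1/p'$, $\Zf$ is a Banach space, and the linear operator $T:\Xf\to\Lc_p(\Omega,\Gc,P;\Zf)$ is local. Then $[Th](\omega)=T_\omega h(\omega)$ a.s., with linear operators $T_\omega:\Yf\to\Zf$ whose norm $m(\omega)=\|T_\omega\|$ belongs to $\Lc_r$.
\end{lemma}
\begin{proof}
Let $\Yf_0$ be a countable dense rational subspace of $\Yf$, and let $y_1,y_2,\dots$ enumerate its unit ball. We identify these vectors with constant functions. The maximum $m_N=\max_{j\le N}\|Ty_j\|_\Zf$ is attained by a simple $\Gc$-measurable choice $y(\omega)\in\{y_1,\dots,y_N\}$. Applying $T$ to $a\,y(\cdot)$, with a simple $\Gc$-measurable scalar function $a$, we get $\|am_N\|_p\le\|T\|\|a\|_{p'}$. The converse of H\"older's inequality yields $\|m_N\|_r\le\|T\|$, and so $m=\sup_Nm_N\in\Lc_r$. Outside one null set, the mapping $y\mapsto[Ty](\omega)$ is rationally linear on $\Yf_0$ and extends to an operator $T_\omega$ of norm $m(\omega)$. The formula holds for simple $\Yf_0$-valued functions by locality, and for all $h\in\Xf$ by density.
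\end{proof}

For superposition operators, the need for a gap $p'>p$ between the exponents is classical \cite{AZ}. When some uncertainty remains after the decision is made, a second condition appears.

\begin{theorem}
\label{t:partial}
Suppose $P$ is atomless on $\Gc$, and consider the property that all local convex operators $F:\Xf\to\Lc_p$ are generically Fr\'echet differentiable.
\begin{itemize}
\item[\textup{(a)}] If $\Gc=\Fc$, this property holds if and only if $p'>p$.
\item[\textup{(b)}] If $\Fc$ contains infinitely many disjoint events of positive probability, each independent of $\Gc$, it holds if and only if $p'>p$ and all linear operators from $\Yf$ to $\ell_p$ are compact.
\end{itemize}
When the property holds, $F$ and $\Eb[F(\cdot)]$ have the same points of Fr\'echet differentiability. When it fails, some local convex operator is nowhere Fr\'echet differentiable.
\end{theorem}
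\begin{proof}
Subgradients of a local operator are local, as in \cite[Lem.~2.1]{DR}: if $h=0$ on $A\in\Gc$, then $\pm Sh\le F(x\pm h)-F(x)=0$ on $A$. Hence the operator \eqref{pasted} is local as well. Conversely, $x\mapsto|Tx|$ is local whenever $T$ is. In view of Theorems~\ref{t:pasting} and~\ref{t:transfer} and the proof of Theorem~\ref{t:asplund}, it remains to decide when all local linear operators are semicompact. We use Lemma~\ref{l:Lp}.

If $p'=p$, then $Th=\langle y^*,h(\cdot)\rangle$, with $y^*\ne0$, is local and not semicompact. Let $p'>p$ from now on.

In case (a), Lemma~\ref{l:multiplication} gives $\|\1_{A_n}T\|\le\|\1_{A_n}m\|_r\to0$ for disjoint events $A_n$. Thus every local $T$ is semicompact.

In case (b), suppose first that $K=(y_n^*):\Yf\to\ell_p$ is not compact. Use the given independent events in \eqref{J}, and define
\begin{equation}
\label{local-example}
Th=\sum_n\langle y_n^*,h(\cdot)\rangle\,e_n.
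\end{equation}
By independence, $\|Th\|_p^p=\Eb\big[\|Kh(\cdot)\|^p\big]$. Hence $T$ is bounded and local. Its restriction to the constants is $JK$, which is not semicompact.

Suppose now that all linear operators $\Yf\to\ell_p$ are compact, but a local $T$ is not semicompact. Then disjoint events $A_n$ and elements $h_n\in\Bb$ exist, such that the variables $Z_n=\1_{A_n}Th_n$ satisfy $\|Z_n\|_p\ge\eps>0$. With the convention $0/0=0$, define
\[
\eta_n=\frac{\sign(Z_n)|Z_n|^{p-1}}{\Eb\big[|Z_n|^p\,\big|\,\Gc\big]^{1-1/p}},\qquad T_nh=\Eb[\eta_nTh\,|\,\Gc].
\]
Then $\|T_nh_n\|_p=\|Z_n\|_p\ge\eps$. The conditional H\"older inequality gives
\[
\sum_n|T_nh|^p\le\sum_n\Eb\big[\1_{A_n}|Th|^p\,\big|\,\Gc\big]\le\Eb\big[|Th|^p\,\big|\,\Gc\big].
\]
Thus $h\mapsto(T_nh)_n$ is a local linear operator into $\Lc_p(\Omega,\Gc,P;\ell_p)$. By Lemma~\ref{l:multiplication}, it acts through operators $\Yf\to\ell_p$ of norm $m(\omega)$. They are compact, and so the norms $m_n(\omega)\le m(\omega)$ of their $n$th coordinates tend to zero. By dominated convergence, $\|T_nh_n\|_p\le\|m_n\|_r\to0$, a contradiction.
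\end{proof}

For $\Yf=\ell_2$ and $p\ge2$, any gap between the exponents is therefore sufficient under full information, while no gap is sufficient in case (b). In this situation, if $K$ is the inclusion, the operator \eqref{local-example} is given by a continuous linear integrand whose gradient has the norm $\sum_ne_n\notin\Lc_p$. The integrability of selectors in \cite[Thm.~3.1]{DR}, which we have not used, thus requires an additional assumption in infinite dimensions, such as continuity of $F$ on the $\Fc$-measurable decisions.

\section{The Theorems of Mazur and Alexandrov}
\label{s:mazur}

The first two results of this section do not need a lattice structure.

\begin{definition}
An ordered Banach space $\Ef$ \emph{contains a positive copy of $C[0,1]$} if some positive linear operator $K:C[0,1]\to\Ef$ is an isomorphism onto its range.
\end{definition}

Among countably order complete lattices, generic differentiability is tied to order continuity \cite{B86}. In general, order continuity is not necessary, and the exact condition is the following. Our construction is an elementary positive counterpart of Rosenthal's theorem on operators that fix a copy of $C[0,1]$ \cite{R72}. For related results on discontinuities of monotonic functions, see \cite{Michalak}.

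\begin{theorem}
\label{t:mazur}
Suppose $\Xf$ is a separable Banach space and $\Ef$ is an ordered Banach space. Then the following statements are equivalent.
\begin{itemize}
\item[\textup{(i)}] $\Ef$ contains no positive copy of $C[0,1]$.
\item[\textup{(ii)}] Every convex operator from an open interval to $\Ef$ is differentiable outside a countable set.
\item[\textup{(iii)}] Every convex operator $F:U\to\Ef$ is G\^ateaux differentiable outside a set that is both meager and Aronszajn null.
\item[\textup{(iv)}] Every convex operator $F:\Xf\to\Ef$ is G\^ateaux differentiable at some point.
\end{itemize}
If $\dim\Xf<\infty$, G\^ateaux differentiability may be replaced by Fr\'echet differentiability.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Suppose the set $N$ of points of nondifferentiability of $F$ is uncountable, and let $t\in N$. The functions $\zeta\mapsto\langle\zeta,\Delta F(t;h)\rangle/h$ are continuous on the compact set $\Zc$ and decrease as $h\downarrow0$. By \eqref{krein} and Lemma~\ref{l:criterion}, they do not tend to zero uniformly. Dini's theorem provides $\zeta_t\in\Zc$ such that the positive measure $\mu_t=(F_{\zeta_t})''$ has an atom at $t$. We can thus choose a rational $\eps>0$ and an open interval $I\ni t$, with rational ends and with closure in the domain, such that
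\begin{equation}
\label{atom}
\mu_t(\{t\})\ge2\eps,\qquad\mu_t\big(I\setminus\{t\}\big)\le\eps.
\end{equation}
An uncountable set $D\subseteq N$ shares the same $\eps$ and $I$. Reducing it, we may assume that $\overline{D}\subseteq I$. The uncountable compact set $\overline{D}$ contains a Cantor set. Hence a continuous function $\theta:\Rb\to[0,1]$ exists with $\theta(\overline{D})=[0,1]$. Let $\chi:I\to[0,1]$ be continuous, compactly supported, and equal to $1$ on $\overline{D}$.

For $\psi\in C_c^2(I)$ define $T\psi=\int_I\psi''(s)F(s)\,\D s$. Then
\[
\langle\zeta,T\psi\rangle=\int_I\psi\,\D(F_\zeta)'',\quad\zeta\in\Zc.
\]
If $L$ is a Lipschitz constant of $F$ on $I$, these positive measures have mass at most $2L$. By \eqref{krein}, $T$ extends to a positive linear operator on $C_0(I)$, for which the same formula holds. The operator $Kg=T\big(\chi\cdot(g\circ\theta)\big)$ is positive on $C[0,1]$. By \eqref{atom}, for every $t\in D$,
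\[
\|Kg\|\ge|\langle\zeta_t,Kg\rangle|\ge2\eps|g(\theta(t))|-\eps\|g\|_\infty.
\]
Since $\theta(D)$ is dense in $[0,1]$, we get $\|Kg\|\ge\eps\|g\|_\infty$, contrary to (i).

(ii)$\Rightarrow$(iii). Let $h_k$ be any sequence of nonzero vectors with dense linear span. By Lemma~\ref{l:criterion}, the set of points of nondifferentiability is the union of the relatively closed sets $\{x\in U:d(x;h_k)\ge1/j\}$, $j,k\in\Nb$. By (ii), such a set meets every line parallel to $h_k$ in a countable set. In particular, it has empty interior. The union is therefore meager, and it is Aronszajn null by the definition of this notion \cite[Ch.~6]{BL}.

The implication (iii)$\Rightarrow$(iv) is clear.

(iv)$\Rightarrow$(i). Define the convex operator $f:\Rb\to C[0,1]$ by
\[
[f(t)](s)=|t\cos\pi s-\sin\pi s|.
\]
For every $t$ we can find $s$ with $\tan\pi s=t$, and then $[\Delta f(t;h)](s)=2|h\cos\pi s|$. Thus $f$ is nowhere differentiable. If $K$ is a positive embedding and $x^*\ne0$, then $F(x)=Kf(\langle x^*,x\rangle)$ is convex and nowhere G\^ateaux differentiable.

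The last assertion holds because $F$ is locally Lipschitz.
\end{proof}

We turn to the order of approximation that is available almost everywhere.

\begin{theorem}
\label{t:order}
Suppose $\Ef$ is an ordered Banach space, $\Xf=\Rb^n$, and $1\le q<\infty$. Then the following statements are equivalent.
\begin{itemize}
\item[\textup{(i)}] A constant $C$ exists such that $\sum_i\|y_i\|^q\le C\|\sum_iy_i\|^q$ for all finite families of elements $y_i\ge0$.
\item[\textup{(ii)}] Every convex operator $F:U\to\Ef$ satisfies, at almost all $x\in U$,
\[
F(x+h)=F(x)+F'(x)h+O\big(\|h\|^{1+1/q}\big).
\]
\end{itemize}
For $\Ef=\Lc_p$, these statements are true exactly when $q\ge p$.
\end{theorem}
\begin{proof}
Assume (i), and let $F$ first be $L$-Lipschitz on an open interval. Let $N_\lambda$ be the open set of points $t$ for which $\|\Delta F(t;h)/h\|^q>\lambda h$ with some admissible $h>0$. The quotient $\Delta F(t;h)/h$ is the difference of the slopes of $F$ on the two halves of the interval $(t-h,t+h)$. Slopes increase from left to right. For finitely many disjoint intervals, the sum of the quotients is thus at most the last slope minus the first one. If these intervals are as in the definition of $N_\lambda$, then (i) gives $\lambda\sum_ih_i\le C(2L)^q$. By Vitali's covering lemma, the measure of $N_\lambda$ is at most $6C(2L)^q/\lambda$. Hence $\|\Delta F(t;h)\|=O(h^{1+1/q})$ for almost all $t$.

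In $\Rb^n$, Fubini's theorem gives this estimate, at almost all $x$, in all coordinate directions $\mathbf{e}_1,\dots,\mathbf{e}_n$. By convexity,
\[
0\le\Delta F(x;h)\le\frac1n\sum_{i=1}^n\Delta F(x;nh_i\mathbf{e}_i),
\]
and (ii) follows from Lemma~\ref{l:criterion}.

Suppose (i) fails. For each $m\in\Nb$ choose finitely many nonzero elements $y_{mi}\ge0$ with $\|\sum_iy_{mi}\|\le2^{-m}$ and $\sigma_m\eqdef\sum_i\|y_{mi}\|^q\ge m^q$. Divide $[0,1]$ into intervals of lengths $l_{mi}=\|y_{mi}\|^q/\sigma_m$, with midpoints $t_{mi}$. The series
\[
f(t)=\sum_m\sum_i|t-t_{mi}|\,y_{mi}
\]
converges locally uniformly to a convex operator. If $t$ lies in the $i$th interval of the $m$th division and $h=l_{mi}\le2^{-m}$, then $\Delta f(t;h)\ge hy_{mi}$. Hence $\|\Delta f(t;h)\|\ge mh^{1+1/q}$. The expansion in (ii) thus fails for $F(x)=f(x_1)$ whenever $0\le x_1\le1$.

In $\Lc_p$, statement (i) holds for $q\ge p$, because $\sum_iy_i^p\le(\sum_iy_i)^p$. The vectors $e_n$ of \eqref{J} show that it fails for $q<p$.
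\end{proof}

The next theorem completes the classification. Its sufficiency part is close to the results on delta-convex mappings in \cite{DVZ}; we include a direct proof.

\begin{theorem}
\label{t:alexandrov}
Suppose $\Ef$ is a Banach lattice and $\Xf=\Rb^n$. Then every convex operator $F:U\to\Ef$ has a second order Taylor expansion at almost all points if and only if $\Ef$ is lattice isomorphic to $\ell_1(\Gamma)$ for some set $\Gamma$.
\end{theorem}
\begin{proof}
If the expansions exist, then Theorem~\ref{t:order}(i) holds with $q=1$. By the Riesz decomposition property, the expression $\sup\{\sum_i\|y_i\|:y_i\ge0,\ \sum_iy_i=|y|\}$ is an equivalent lattice norm that is additive on the positive cone. By Kakutani's theorem \cite[\S4.1]{AB}, $\Ef$ is lattice isomorphic to an $\Lc_1$ space of some measure. Unless this space is $\ell_1(\Gamma)$, it contains $\Lc_1[0,1]$ as a closed sublattice. For $f(t)=|t-\cdot\,|\in\Lc_1[0,1]$, $0<t<1$, and small $h$, the quotients $\Delta f(t;h)/h^2$ have norm $2$ and their supports shrink to a point. They do not converge, and $F(x)=f(x_1)$ is a counterexample.

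Conversely, let $\Ef=\ell_1(\Gamma)$. As the range of $F$ is separable, we may write $F=(f_k)_{k\in\Nb}$. The convex functions $g_m=\sum_{k\ge m}f_k$ tend to zero locally uniformly. By Alexandrov's theorem, all $f_k$ and $g_m$ have second order expansions at almost every $x$, and the matrices $\nabla^2g_m(x)\ge0$ decrease with $m$. The pointwise Hessian of a convex function is the density of the absolutely continuous part of its distributional Hessian \cite[Ch.~6]{EG}. For every smooth $\psi\ge0$ with compact support we thus have
\[
\int\psi\tr\nabla^2g_m\,\D x\le\int g_m\tr\nabla^2\psi\,\D x\to0.
\]
Hence $\nabla^2g_m(x)\to0$ almost everywhere. Fix such a point $x$. Since $\|\Delta F\|=\Delta g_1$, the derivative $F'(x)$ exists. Define $Q(h)=\big(\frac12\langle\nabla^2f_k(x)h,h\rangle\big)_k$. The vectors $Q(h)$ and $F(x+h)-F(x)-F'(x)h$ are nonnegative, and for each of them the sum of the coordinates with $k\ge m$ is at most $\frac12\langle\nabla^2g_m(x)h,h\rangle+o(\|h\|^2)$. Their first $m-1$ coordinates agree up to $o(\|h\|^2)$. Therefore
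\[
\limsup_{h\to0}\frac{\|F(x+h)-F(x)-F'(x)h-Q(h)\|}{\|h\|^2}\le\|\nabla^2g_m(x)\|,
\]
and it remains to let $m\to\infty$.
\end{proof}

\section{Stochastic Dominance Operators}
\label{s:dominance}

Let $H_Z^{(-1)}$ be the quantile function of $Z\in\Lc_1$, and let $G:U\to\Lc_1$ be a continuous concave operator. In their inverse form, second order dominance constraints are lower bounds on the \emph{Lorenz operator}
\[
\Lambda:U\to C[0,1],\qquad[\Lambda(x)](t)\eqdef\int_0^tH^{(-1)}_{G(x)}(s)\,\D s.
\]
The integral is a concave nondecreasing function of the random variable (see \cite[\S4]{DR}), and the mapping $Z\mapsto H_Z^{(-1)}$ does not increase $\Lc_1$ distances. Hence $\Lambda$ is concave and continuous. Its range space is the one excluded by Theorem~\ref{t:mazur}. Nevertheless, its differentiability is decided by one scalar function, the mean--Gini functional
\[
\gamma(x)\eqdef\int_0^1[\Lambda(x)](t)\,\D t=\frac12\Eb\big[\min(Z_1,Z_2)\big],
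\]
where $Z_1$ and $Z_2$ are independent copies of $G(x)$.

\begin{theorem}
\label{t:lorenz}
Suppose all linear operators from $\Xf$ to $\ell_1$ are compact. Then $\Lambda$ is Fr\'echet differentiable at $x$ if and only if $\gamma$ is. In particular, on an Asplund space every Lorenz operator is generically Fr\'echet differentiable.
\end{theorem}
\begin{proof}
Only the sufficiency requires a proof. Fix $\eps\in(0,1)$. By Lemma~\ref{l:Lp} and Theorem~\ref{t:pasting}, the operator $-G$ has property (A). By \eqref{increment}, a constant $k\ge1$ exists such that, for all small $h$,
\[
G(x+h)-G(x)=Y_1+Y_2,\qquad|Y_1|\le k\|h\|,\quad\|Y_2\|_1\le\eps\|h\|.
\]
Adding $Y_1$ changes the quantile function by at most $k\|h\|$ pointwise. Adding $Y_2$ changes it by at most $\eps\|h\|$ in $\Lc_1[0,1]$. Thus $\lambda_h=\Lambda(x+h)-\Lambda(x)$ satisfies
\[
|\lambda_h(t)-\lambda_h(s)|\le\big(k|t-s|+\eps\big)\|h\|.
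\]
The function $R=-\Delta\Lambda(x;h)=-\lambda_h-\lambda_{-h}$ is nonnegative. Comparing $R(t)$ with the average of $R$ over an interval of length $\eps/k$ containing $t$, we obtain
\[
\|\Delta\Lambda(x;h)\|_\infty\le4\eps\|h\|+\frac k\eps\int_0^1R(s)\,\D s=4\eps\|h\|+\frac k\eps|\Delta\gamma(x;h)|.
\]
Lemma~\ref{l:criterion} gives the first assertion. In an Asplund space, every bounded sequence has a weakly Cauchy subsequence. By Schur's theorem, all linear operators into $\ell_1$ are then compact, and the second assertion follows.
\end{proof}

At such a point, the whole continuum of dominance constraints can be linearized with an error $o(\|h\|)$ that is uniform in the probability level. In particular, the constraint term $\int[\Lambda(\cdot)](t)\,\nu(\D t)$ of the Lagrangian in \cite[\S5]{DR} is Fr\'echet differentiable there for all finite measures $\nu$ simultaneously.

\section*{Conclusions}

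We have characterized all pairs consisting of a Banach space and a Banach lattice for which convex operators are generically Fr\'echet differentiable (Theorems~\ref{t:asplund} and~\ref{t:mazur}). We have also identified the ordered Banach spaces in which Mazur's theorem holds and the Banach lattices in which Alexandrov's theorem holds. The main tool is the pasting of subgradients in Theorem~\ref{t:pasting}. For $\Lc_p$-valued operators, it shows exactly when the first order regularity of the expected cost passes to the random cost itself, and it applies to models with partial information and with dominance constraints. Two questions are not settled here: Fr\'echet differentiability on infinite-dimensional spaces when the order is not a lattice order, and G\^ateaux differentiability on nonseparable spaces.

\end{document}
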